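\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\E{\mathbb{E}}
\def\F{\mathcal{F}}\def\cR{\mathcal{R}}\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}\def\cI{\mathcal{I}}\def\I{\mathbf{1}}
\def\df{\mathrm{d}}\def\e{\epsilon}\def\vt{\vartheta}\def\la{\lambda}
\def\wh{\widehat}\def\wt{\widetilde}\def\bpsi{\overline{\psi}}
\def\toD{\stackrel{d}{\to}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal estimation of the dividend barrier\\ for spectrally negative L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
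De Finetti's optimal dividend barrier minimizes the derivative of a scale function. We determine how much of the optimal dividend is lost when the surplus process has to be learned from discrete observations over a period of length $T$. At a non-degenerate barrier, the local minimax regret is of order $\delta^2$, where $T\delta^2=\int^{1/\delta}(\theta/\psi(\theta))^4\,\df\theta$ and $\psi$ is the Laplace exponent. A single estimator attains this rate without knowing the jump activity, and no admissible strategy improves on it, even if it keeps learning. For stable-like small jumps, the parametric rate holds exactly when their index exceeds $5/4$. In that case our estimator is asymptotically normal and efficient. Below $5/4$, its limit is the minimizer of a fractional Brownian motion with parabolic drift.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X=(X_t)_{t\ge0}$ be a {\it spectrally negative L\'evy process} with $X_0=0$ and non-monotone paths. Its {\it Laplace exponent} is
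\[
\psi(\theta):=\log\E[e^{\theta X_1}]=c\theta+\frac{\sigma^2}{2}\theta^2+\int_0^\infty\big(e^{-\theta z}-1+\theta z\I_{\{z\le1\}}\big)\,\nu(\df z),\qquad \mathrm{Re}\,\theta\ge0,
\]
where the L\'evy measure satisfies $\int_0^\infty(1\wedge z^2)\,\nu(\df z)<\infty$. Fix a discount rate $q>0$, and let $\Phi(q)$ be the positive root of $\psi=q$. The {\it $q$-scale function} $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and satisfies
\[
\int_0^\infty e^{-\theta y}W(y)\,\df y=\frac1{\psi(\theta)-q},\qquad \mathrm{Re}\,\theta>\Phi(q).
\]
We refer to Kuznetsov {\it et al.} \cite{kkr} for its basic properties.

A principal use of $W$ in insurance is the dividend problem of de Finetti \cite{df}. If a company with initial capital $x$ pays out all of its surplus above a level $b\ge x$, then the expected discounted dividend up to ruin is
\begin{equation}\label{value}
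W(x)/W'(b);
\end{equation}
see Avram {\it et al.} \cite{app}. The {\it optimal barrier} $b^*$ is therefore the minimizer of $W'$. Loeffen \cite{lo08} showed that it gives an optimal strategy for every initial capital when $\nu$ has a completely monotone density.

In practice $W$ is unknown, and $b^*$ has to be chosen from data. Gerber {\it et al.} \cite{gss} approximate $b^*$ from a few moments of the claims. Consistent estimators were constructed by Shiraishi and Lu \cite{sl} for the Cram\'er--Lundberg model, and by Shimizu and Shiraishi \cite{ss} for a subordinator of claims perturbed by Brownian motion. For the latter model, Irie and Shimizu \cite{is} estimate the scale function itself, using discrete observations together with the large jumps. They prove $\sqrt T$-asymptotic normality for a Laguerre approximation of $W$ of fixed order, and they ask what happens when the order grows. Regret bounds for other data-driven control problems are found in Christensen {\it et al.} \cite{cst,cds}. For the dividend barrier, however, we know of no nonparametric rate of convergence, limit distribution or lower bound.

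This paper supplies all three. The fixed-order theory of \cite{is} might suggest that $b^*$ can be estimated at the rate $\sqrt T$, and hence that the loss of dividends, or {\it regret}, is of order $1/T$. We show that, at a non-degenerate barrier, this is true if and only if
\begin{equation}\label{test}
\int^\infty\Big(\frac{\theta}{\psi(\theta)}\Big)^4\df\theta<\infty,
\end{equation}
and we find the optimal rate whether or not \eqref{test} holds. When $\psi(\theta)$ is asymptotic to a multiple of $\theta^\alpha$ and $W$ is of class $C^3$, the results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Index & Minimax regret & Limit law of the estimator, up to scale\\
\hline
$\alpha=1$ & $T^{-2/3}$ & Chernoff's distribution\\
$1<\alpha<5/4$ & $T^{-2/(7-4\alpha)}$ & $\argmin_t\{t^2+B^H_t\}$ with $H=2\alpha-3/2$\\
$\alpha=5/4$ & $T^{-1}\log T$ & normal (efficient)\\
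$5/4<\alpha\le2$ & $T^{-1}$ & normal (efficient)\\
\hline
\end{tabular}
\end{center}
Here $B^H$ is a two-sided fractional Brownian motion. The model of \cite{is,ss} falls in the first row when $\sigma=0$ and in the last row when $\sigma>0$. Higher smoothness of $W$ improves the rates in the first two rows, and we determine those rates too, but it does not move the threshold.

The number $5/4$ has a simple origin. Additional claims of size $z$ change $W'(b)$, to first order, by a multiple of $G(b)-G(b-z)$, where $G=(W*W)'$. Their effect on $b^*$ involves $G'(b^*-z)$. Near the origin, $G(y)$ behaves like $y_+^{2\alpha-2}$, whose derivative is square integrable exactly when $\alpha>5/4$. Thus the difficulty comes from claims of size close to $b^*$, while its degree is decided by the smallest jumps.

The argument has two parts. First, we invert the empirical Laplace exponent, in the spirit of Neumann and Rei\ss\ \cite{nr} and Zhang and Yang \cite{zy}, and study the minimizer by the localization method of Chernoff \cite{ch} and Kim and Pollard \cite{kp}. (Fractional Brownian limits are known from the estimation of a cusp \cite{pr} and from monotone regression under long memory \cite{ah}.) Second, we show that every dividend strategy, of barrier type or not, acts as an estimator of $b^*$ with a random weight. A weighted form of the van Trees inequality \cite{gl} then bounds its regret from below.

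Section \ref{sec:dividend} describes the control problem, the assumptions and the rates. Section \ref{sec:inference} defines the estimator and states the main theorems. Auxiliary results and proofs are collected in the Appendix.

\begin{flushleft}{\bf\large Notation}\end{flushleft}
\begin{itemize}
\item $\N=\{1,2,\dots\}$ and $\R_+=[0,\infty)$. For a measure $\mu$, we write $\mu(f)=\int f\,\df\mu$. The symbol $*$ denotes convolution.
\item $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. We write $f\sim g$ if $f/g\to1$.
\item $\|\cdot\|_p$ is the norm of $L^p(\R)$, and $\|Z\|_{(p)}=(\E|Z|^p)^{1/p}$ for a random variable $Z$. The norm $\|f\|_{C^j(K)}$ is the maximum of $|f|,\dots,|f^{(j)}|$ on $K$.
\item $P$ denotes the law of $X$. We write $b^*(P)$, and so on, to show the dependence on it.
\item $B^H$ is the continuous centred Gaussian process on $\R$ with $B^H_0=0$ and $\E(B^H_t-B^H_{t'})^2=|t-t'|^{2H}$. In particular, $B^1_t$ is $t$ times a standard normal variable.
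\end{itemize}

\section{The dividend problem with an unknown scale function}\label{sec:dividend}

\subsection{Strategies and their regret}

We work on the path space of $X$, enlarged by an independent uniform variable that allows randomization. Let $(\F_t)$ be the right-continuous filtration generated by both. The period $[0,T]$ is the past record, and the company starts to pay dividends at time $T$ with capital $x>0$.

A {\it strategy} is a non-decreasing, right-continuous process $D=(D_t)_{t\ge0}$, adapted to $(\F_{T+t})$, with $D_{0-}=0$. The controlled surplus and its ruin time are
\[
U_t=x+X_{T+t}-X_T-D_t,\qquad \tau=\inf\{t\ge0:U_t<0\}.
\]
We require that $D$ be constant on $[\tau,\infty)$ and that $U_t\ge0$ at every jump time of $D$. The set of strategies is denoted by $\mathcal D_T$. A strategy may use the whole observed path, including the part after time $T$, but it cannot depend on $P$.

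To record the levels at which dividends are paid, define a random measure $\Pi$ on $\R_+^2$ by
\[
\int f(t,b)\,\Pi(\df t,\df b)=\int_0^\infty e^{-qt}f(t,U_t)\,\df D^c_t+\sum_{t\ge0}e^{-qt}\int_{U_t}^{U_t+D_t-D_{t-}}f(t,b)\,\df b,
\]
where $D^c$ is the continuous part of $D$. Its total mass $|\Pi|=\int_{\R_+}e^{-qt}\,\df D_t$ is the discounted dividend. The next lemma is the usual verification argument of \cite{app,lo08}, with the slack retained. We put $W'(0):=\liminf_{y\downarrow0}W'(y)$.

\begin{lemma}\label{lem:verify}
Suppose that $W\in C^2(0,\infty)$, that $\nu$ has a density, and that $W'$ attains its minimum on $\R_+$ at $b^*\ge x$. Put $V^*=W(x)/W'(b^*)$. Then every $D\in\mathcal D_T$ satisfies $\E[\,|\Pi|\mid\F_T]\le V^*$, and its regret satisfies
\begin{equation}\label{regret}
\cR_P(D):=V^*-\E|\Pi|\ \ge\ \E\int\Big(\frac{W'(b)}{W'(b^*)}-1\Big)\Pi(\df t,\df b).
\end{equation}
\end{lemma}
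\begin{proof}See Section \ref{pf:verify}.\end{proof}

By \eqref{value}, the value $V^*$ is attained when $P$ is known. For an $\F_T$-measurable barrier $\wh b\ge x$, we denote the regret of the corresponding strategy by
\begin{equation}\label{regret-b}
\cR_P(\wh b)=W(x)\,\E\Big[\frac1{W'(b^*)}-\frac1{W'(\wh b)}\Big].
\end{equation}

\subsection{Assumptions}

As usual in $M$-estimation, we assume that rough prior bounds are available. They consist of a number $\la>0$ and an interval $I=[a_1,a_2]$ with $x\le a_1<a_2$. For $s\in\N$, we use the following conditions.
\begin{itemize}
\item[{\bf LD}:] $\nu$ has a continuous density $k$ on $(0,\infty)$ with $k(z)\lesssim1+z^{-3}$.
\item[{\bf B{[$s$]}}:] $\Phi(q)<\la$ and $W\in C^{s+2}(0,\infty)$. The function $W'$ has a unique minimizer $b^*$ on $\R_+$, and
\[
a_1<b^*<a_2,\qquad \kappa:=W'''(b^*)>0,\qquad k(b^*)>0.
\]
\end{itemize}
We impose neither moment conditions nor the net profit condition, and the jumps may have infinite variation.

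\begin{remark}
Suppose that $k\not\equiv0$ is completely monotone. Then LD holds, and $e^{\Phi(q)y}/\psi'(\Phi(q))-W(y)$ is completely monotone; see Loeffen \cite{lo08,lo09}. Hence $W'''>0$, and B[$s$] holds for every $s$, with suitable $\la$ and $I$, as soon as $b^*>x$. We always have $b^*>0$ when $\sigma=0$ and $\nu(0,\infty)=\infty$, since then $W'(0+)=\infty$. In particular, tempered stable processes give examples for every row of the table in Section \ref{sec:intro}.
\end{remark}

\begin{defn}
(i) For $M\ge1$, the class $\cP_s(M)$ consists of the laws satisfying LD, B[$s$] and
\begin{gather*}
|c|+\sigma^2+\nu(1\wedge z^2)\le M,\qquad k(z)\le M(1+z^{-3}),\qquad \psi(\la)\ge q+M^{-1},\\
\|W\|_{C^{s+2}[a_1/8,\,2a_2]}\le M,\qquad W'(b^*)\ge M^{-1},\\
W'(b)-W'(b^*)\ge M^{-1}(b-b^*)^2\quad(b\in I).
\end{gather*}
(ii) Let $P_0$ satisfy LD and B[$s$], and let $\psi_0,W_0,k_0,b_0$ be its exponent, scale function, L\'evy density and barrier. For $\eta>0$, the neighbourhood $\cN_s(P_0,\eta)$ consists of the laws satisfying LD, B[$s$] and
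\begin{gather*}
\psi(\theta)=\psi_0(\theta)+\gamma\theta+\int_0^\infty(e^{-\theta z}-1)g(z)\,\df z,\\
|\gamma|\le\eta\sigma^2,\qquad\|g\|_1+\|g\|_\infty\le\eta,\qquad \|W-W_0\|_{C^{s+2}[a_1/8,\,2a_2]}\le\eta.
\end{gather*}
We call $(P_n)$ a {\em local sequence} at $P_0$ if $P_n\in\cN_1(P_0,\eta_n)$ with $\eta_n\to0$.
\end{defn}

For small $\eta$, the set $\cN_s(P_0,\eta)$ is contained in some $\cP_s(M)$. Its members satisfy $\psi/\psi_0=1+O(\eta)$ uniformly on $[\la,\infty)$.

\subsection{The rate function}

Put
\[
\bpsi(u)=\psi(\la+|u|),\qquad \rho(u)=\frac{\la+|u|}{\bpsi(u)},\qquad J(u)=\int_0^u\rho(v)^4\,\df v,
\]
so that \eqref{test} means $J(\infty)<\infty$. Since $\psi$ is convex with $\psi(0)=0$, the function $\rho$ is non-increasing on $\R_+$. Hence, for $t\ge1$ and $u,r>0$,
\begin{equation}\label{J}
J(tu)\le tJ(u),\qquad u\rho(u)^4\le J(u),\qquad \int_0^\infty\rho(v)^4\big(1\wedge(rv)^{-2}\big)\df v\le2J(1/r).
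\end{equation}

\begin{defn}
Let $h_{T,s}$ be the unique positive solution of
\[
Th^{2s}=J(1/h).
\]
We define $\delta_{T,s}:=h_{T,s}^s$ and $\delta_T:=\delta_{T,1}$.
\end{defn}

Since $1\lesssim J(u)\lesssim u$ for $u\ge1$, we have, uniformly on $\cP_s(M)$ and for large $T$,
\begin{equation}\label{h-range}
T^{-1/(2s)}\lesssim h_{T,s}\lesssim T^{-1/(2s+1)}.
\end{equation}
In particular, $T\delta_{T,s}^2\to J(\infty)$ for each $P$. If $\psi(\theta)\asymp\theta^\alpha$ at infinity, then
\[
\delta_{T,s}^2\asymp\begin{cases}T^{-2s/(2s+5-4\alpha)},&1\le\alpha<5/4,\\ T^{-1}\log T,&\alpha=5/4,\\ T^{-1},&5/4<\alpha\le2.\end{cases}
\]

\section{Statistical inference for the barrier}\label{sec:inference}

\subsection{Sampling scheme and estimator}

The data are the increments $Y_j=X_{j\Delta}-X_{(j-1)\Delta}$, $j=1,\dots,n$, where $\Delta=\Delta_n$ and $T=T_n=n\Delta_n$. No individual jumps are observed. We use the same condition on the mesh as \cite{is}:
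\begin{itemize}
\item[{\bf S1}:] $T_n\to\infty$ and $n\Delta_n^2\to0$.
\end{itemize}
From now on, $\theta$ stands for $\la+iu$ in any expression involving the frequency $u\in\R$. Fix an even $C^\infty$ function $\chi$ with $\I_{[-1/2,1/2]}\le\chi\le\I_{[-1,1]}$. For a bandwidth $h>0$, define
\[
\wh\psi_n(\theta)=\frac1\Delta\,\mathrm{Log}\Big(\frac1n\sum_{j=1}^ne^{\theta Y_j}\Big),\qquad
\wh w_n(b)=\frac1{2\pi}\int_\R e^{\theta b}\,\frac{\theta\,\chi(hu)}{\wh\psi_n(\theta)-q}\,\df u,
\]
where Log is the principal branch. The real function $\wh w_n$ estimates $W'$, and we let
\[
\wh b_n:=\mbox{the smallest minimizer of $\wh w_n$ on $I$}.
\]
If, for some $|u|\le1/h$, the argument of Log lies in $(-\infty,0]$ or $\wh\psi_n(\theta)=q$, we put $\wh b_n=a_1$.

\subsection{Main theorems}

We begin with the upper bound. For $s=1$ the bandwidth is universal, so the estimator adapts to the unknown behaviour of $\psi$.

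\begin{thm}\label{thm:upper}
Suppose S1, and let $s\in\N$ and $M,p\ge1$. Take $h=T^{-1/2}$ if $s=1$, and any $h\in[M^{-1}h_{T,s}(P),Mh_{T,s}(P)]$ if $s\ge2$. Then there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $P\in\cP_s(M)$,
\[
\|\wh b_n-b^*(P)\|_{(p)}\le C\delta_{T,s}(P),\qquad \cR_P(\wh b_n)\le C\delta_{T,s}(P)^2.
\]
\end{thm}
\begin{proof}See Section \ref{pf:upper}.\end{proof}

Let $G(y)=\int_{[0,y]}W(y-z)\,W(\df z)$, which equals $(W*W)'(y)$ for $y>0$ and vanishes for $y<0$. We define
\[
C^*=\frac{W(x)}{2\kappa W'(b^*)^2},\qquad
c_H=\frac{2-2H}{\Gamma(1+2H)\sin\pi H}\quad(\tfrac12\le H<1),\qquad c_1=\frac1\pi,
\]
and, when $J(\infty)<\infty$,
\[
\Sigma=\sigma^2G''(b^*)^2+\int_0^\infty\big(G'(b^*-z)-G'(b^*)\big)^2\nu(\df z)\in(0,\infty).
\]
In the following statements, all constants and rates refer to $P_0$.

\begin{thm}\label{thm:limit}
Suppose S1, and let $P_0$ satisfy LD and B[$1$]. Take $h=T^{-1/2}$, and let the data have law $P_n$, where $(P_n)$ is a local sequence at $P_0$; for example, $P_n\equiv P_0$.
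\begin{itemize}
\item[(a)] If $J(\infty)<\infty$, then $\sqrt T\,(\wh b_n-b^*(P_n))\toD N(0,\Sigma/\kappa^2)$.
\item[(b)] Suppose that $J(\infty)=\infty$ and that $\psi_0$ is regularly varying at infinity with index $\alpha$, so that $1\le\alpha\le5/4$. Then, with $H=2\alpha-3/2$,
\[
\delta_T^{-1}\big(\wh b_n-b^*(P_n)\big)\toD\argmin_{t\in\R}\Big\{\frac\kappa2t^2+\sqrt{c_Hk_0(b_0)}\,B^H_t\Big\}.
\]
\end{itemize}
In both cases all moments converge, and $\cR_{P_n}(\wh b_n)\sim\kappa^2C^*\,\E(\wh b_n-b^*(P_n))^2$.
\end{thm}
\begin{proof}See Section \ref{pf:limit}.\end{proof}

The lower bound covers all strategies, including those that observe $X$ continuously.

\begin{thm}\label{thm:lower}
Let $P_0$ satisfy LD and B[$s$], let $\eta>0$, and put
\[
\cR^*_T=\inf_{D\in\mathcal D_T}\ \sup_{P\in\cN_s(P_0,\eta)}\cR_P(D).
\]
Then $\liminf_{T\to\infty}\delta_{T,s}^{-2}\cR^*_T>0$. Moreover:
\begin{itemize}
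\item[(a)] if $J(\infty)<\infty$, then $\liminf_{T\to\infty}T\cR^*_T\ge C^*\Sigma$;
\item[(b)] if $s=1$, $J(\infty)=\infty$ and $\psi_0$ is regularly varying with index $5/4$, then $\liminf_{T\to\infty}\delta_T^{-2}\cR^*_T\ge C^*k_0(b_0)/\pi$.
\end{itemize}
\end{thm}
\begin{proof}See Section \ref{pf:lower}.\end{proof}

\begin{cor}\label{cor:minimax}
Let $P_0$ satisfy LD and B[$s$]. For all small $\eta$, we have $\cR^*_T\asymp\delta_{T,s}^2$, and the minimax mean squared error for $b^*$ over $\cN_s(P_0,\eta)$ has the same order. This order is $1/T$ if and only if \eqref{test} holds. In cases (a) and (b) of Theorem \ref{thm:lower}, and under S1, the barrier $\wh b_n$ with $h=T^{-1/2}$ attains the stated constant as $n\to\infty$ and then $\eta\to0$.
\end{cor}
\begin{proof}
On a small neighbourhood, $h_{T,s}(P)\asymp h_{T,s}(P_0)$ and $\cR_P(\wh b)\lesssim\E(\wh b-b^*)^2$ for every $I$-valued estimator $\wh b$. The rates therefore follow from Theorems \ref{thm:upper} and \ref{thm:lower}, and the criterion follows from $T\delta_{T,s}^2\to J(\infty)$. The last assertion holds because Theorem \ref{thm:limit} applies to every local sequence.
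\end{proof}

The limit laws are symmetric. The convex hull method of Kuchibhotla {\it et al.} \cite{kbw} therefore gives a confidence interval that does not require us to know the regime.

\begin{cor}
In either case of Theorem \ref{thm:limit}, compute the estimator separately on $\ell\ge2$ disjoint blocks of $\lfloor n/\ell\rfloor$ increments. The interval between the smallest and the largest estimate has length $O_p(\delta_T)$, and it covers $b^*(P_n)$ with probability tending to $1-2^{1-\ell}$.
\end{cor}
\begin{proof}
The limit laws have no atom at $0$; for $H<1$ this follows from the law of the iterated logarithm for $B^H$. Hence each of the $\ell$ independent estimates lies on a given side of $b^*(P_n)$ with probability tending to $1/2$. Finally, $\delta_{T/\ell}\le\sqrt\ell\,\delta_T$.
\end{proof}

\begin{remark}
Suppose that $X$ has bounded variation, with premium rate $c_0$. Then $\psi(\theta)\sim c_0\theta$ and $\delta_T\sim(c_0^4T)^{-1/3}$, so that
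\[
T^{1/3}(\wh b_n-b^*)\toD\Big(\frac{4k(b^*)}{c_0^4\kappa^2}\Big)^{1/3}\argmin_t\{t^2+B^{1/2}_t\}.
\]
All laws in $\cN_s(P_0,\eta)$ then have the same premium rate. Thus, in the model of \cite{is} with $\sigma=0$, no estimator of $b^*$ has locally uniform mean squared error $O(1/T)$. This remains so if $c_0$ is known and every claim is recorded, and it applies to any choice of the Laguerre order.
\end{remark}

\begin{remark}
Several questions remain open. For $s\ge2$, our bandwidth depends on $s$ and on the order of $\psi$, and we have not studied a data-driven choice. We have not determined the exact minimax constant for $\alpha<5/4$, nor the rates when S1 fails. Finally, we consider only initial capital below $b^*$; above it, a barrier strategy need not be optimal.
\end{remark}

\bigskip
\noindent{\bf\Large Appendix}\appendix

\section{Some auxiliary estimates}\label{app:A}

In this section, $P\in\cP_s(M)$, $T^{-1/2}\le h\le1$, S1 holds and $n$ is large. Implied constants are uniform in $P$, $h$ and $n$. Note that $\Delta/h^2\le n\Delta^2\to0$. We write
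\[
\Psi(u)=\psi(\theta)-q,\qquad m(u)=\frac{\theta^2}{\Psi(u)^2},\qquad \wt f(y)=e^{-\la y}f(y),\qquad
\cI[\phi](y)=\frac1{2\pi}\int e^{\theta y}\phi(u)\,\df u.
\]
If $f=\cI[\phi]$, then $\phi$ is the Fourier transform of $\wt f$. The finite measures $e^{-\la y}W(\df y)$ and $e^{-\la y}G(\df y)$ have Fourier transforms $\theta/\Psi$ and $m$, respectively.

\subsection{On the Laplace exponent}

\begin{lemma}\label{lem:psi}
\begin{itemize}
\item[(a)] $|\Psi(u)|\asymp\bpsi(u)$, and $1+|u|\lesssim\bpsi(u)\lesssim(1+|u|)^2$.
\item[(b)] For $\mathrm{Re}\,w\ge0$, we have $|\psi'(\la+w)|\lesssim\bpsi(|w|)/(1+|w|)$ and $|\psi''(\la+w)|\lesssim1$. Consequently, $|m|\asymp\rho^2$ and $|m'(u)|\lesssim(1+|u|)^{-1}$.
\item[(c)] If $\psi$ is regularly varying at infinity, then $|m(u)|\sim\rho(u)^2$ as $u\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
With $\nu_\la(\df z)=e^{-\la z}\nu(\df z)$, we have
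\begin{equation}\label{esscher}
\psi(\la+w)=\psi(\la)+\psi'(\la)w+\frac{\sigma^2}2w^2+\int(e^{-wz}-1+wz)\,\nu_\la(\df z),
\end{equation}
where $q/\la\le\psi'(\la)\lesssim1$ and $\nu_\la(z^2)\lesssim1$. This gives the bounds on $\bpsi$ and $\psi''$. For $u\ge0$, write $\Psi(u)=\Psi(0)-E_1+iE_2$, where
\[
E_1=\frac{\sigma^2}2u^2+\int(1-\cos uz)\,\nu_\la(\df z)\ge0,\qquad E_2=\psi'(\la)u+\int(uz-\sin uz)\,\nu_\la(\df z)\ge0.
\]
Both $1-\cos t+t-\sin t$ and $e^{-t}-1+t$ are comparable to $t\wedge t^2$ on $\R_+$. Therefore
\begin{equation}\label{E}
E:=E_1+E_2\asymp\psi'(\la)u+\sigma^2u^2+\nu_\la(uz\wedge u^2z^2)\asymp\bpsi(u)-\psi(\la).
\end{equation}
Hence $|\Psi|\lesssim1+E\asymp\bpsi$. Conversely, $\sqrt2|\Psi|\ge|\Psi(0)-E|\vee E_2$. If $E\notin[\Psi(0)/2,2\Psi(0)]$, the first term is $\gtrsim1+E$. Otherwise $E\asymp1$, which forces $u\gtrsim1$ and so $E_2\gtrsim1$. This proves (a).

For (b), differentiate \eqref{esscher}, use $|1-e^{-wz}|\le2(1\wedge|w|z)$, and compare with \eqref{E}. The bounds on $m$ follow, since $\rho$ is bounded.

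For (c), let $\alpha$ be the index, and consider $f_u(w)=\psi(\la+uw)/\psi(\la+u)$ on $\{\mathrm{Re}\,w\ge0,\ 1/2\le|w|\le1\}$. By (b), these functions are uniformly Lipschitz. Every limit point as $u\to\infty$ is analytic in the interior and equals $w^\alpha$ on $[1/2,1]$. Hence $|f_u(i)|\to1$.
\end{proof}

In particular, if $J(\infty)<\infty$, then $m\in L^2$, so that $G$ is absolutely continuous with $\wt{G'}\in L^2$.

\subsection{On the law of an increment}

Let $\mu_\Delta=\Delta^{-1}P(X_\Delta\in\cdot\,)$.

\begin{lemma}\label{lem:mu}
We have $\mu_\Delta(1\wedge y^2)\lesssim1$. For fixed $y_0\in(0,1]$, the restriction of $\mu_\Delta$ to $\{|y|>y_0\}$ can be written as $k_\Delta(y)\,\df y+\mu'_\Delta$, where
\[
0\le k_\Delta\lesssim\I_{(-\infty,-y_0)},\qquad \mu'_\Delta(1+e^{py})\lesssim\Delta\quad\mbox{for each }p>0.
\]
Along a local sequence, $k_\Delta(y)\to k_0(-y)$ locally uniformly on $(-\infty,-y_0)$. Moreover, $(1\wedge y^2)\mu_\Delta(\df y)$ converges weakly to the sum of $(1\wedge y^2)k_0(-y)\I_{\{y<0\}}\df y$ and an atom of mass $\sigma^2$ at $0$.
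\end{lemma}
\begin{proof}
Let $\e=y_0/4$, and let $X^\e$ be $X$ with its jumps of size greater than $\e$ removed. Such a jump occurs in $[0,\Delta]$ with probability $O(\Delta)$, and $\E(X^\e_\Delta)^2\lesssim\Delta$. This gives the first bound.

The Laplace exponent of $X^\e$ at $\pm t$ is $O(e^{2\e t})$ for $t\ge0$. Taking $t=2y_0^{-1}\log(1/\Delta)$, we obtain $\E e^{t|X^\e_\Delta|}\lesssim1$, and therefore
\[
\E\big[e^{p|X^\e_\Delta|};\,|X^\e_\Delta|>y_0\big]\lesssim e^{-(t-p)y_0}\lesssim\Delta^2.
\]
Let $\mu'_\Delta$ be the contribution of this event and of the event of two or more removed jumps. The latter has probability $O(\Delta^2)$ and is independent of $X^\e$. Since $X\le X^\e$, the bound on $\mu'_\Delta$ follows. What remains is carried by $(-\infty,-y_0)$ and has density
\[
k_\Delta(y)=e^{-\Delta\nu(\e,\infty)}\,\E\big[(k\I_{(\e,\infty)})(X^\e_\Delta-y);\,|X^\e_\Delta|\le y_0\big].
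\]
It is bounded, and it converges as stated because $X^\e_\Delta\to0$ in probability.

Finally, $\mu_\Delta(e^{iuy}-1)=\Delta^{-1}(e^{\Delta\psi(iu)}-1)\to\psi_0(iu)$ along a local sequence. The weak convergence follows from the convergence theorem for infinitely divisible laws \cite[Theorem 8.7]{sato}.
\end{proof}

\subsection{On the smoothed functions}

For functions on $\R_+$, we have
\begin{equation}\label{conv}
(f_1*f_2)(y)=\int_0^{y/2}\big[f_1(y-z)f_2(z)+f_2(y-z)f_1(z)\big]\df z.
\end{equation}
Hence $L^1_{\rm loc}(\R_+)\cap C^j(0,\infty)$ is closed under convolution. Since $G'=2W(0)W'+W'*W'$ on $(0,\infty)$, the same formula gives
\begin{equation}\label{G3}
\|G\|_{C^3[a_1/4,\,2a_2]}\lesssim1.
\end{equation}
When $J(\infty)<\infty$, this bound and $\wt{G'}\in L^2$ show that $\Sigma<\infty$. The range $z>b^*$ shows that $\Sigma>0$.

Let $I'=[a_1/2,\,a_2+a_1/2]$, and define
\[
\chi_n(v)=\chi(v)e^{-\Delta\psi(\la+iv/h)},\qquad G_n=\cI[\theta^{-1}m(u)\chi_n(hu)],\qquad A_n=\cI[\theta\Psi^{-1}\chi(hu)]-W'.
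\]
Lemma \ref{lem:psi} gives $\|\chi_n-\chi\|_{C^2(\R)}\lesssim\Delta/h^2\le n\Delta^2$.

\begin{lemma}\label{lem:smooth}
\begin{itemize}
\item[(a)] $\sup_I|A_n'|\lesssim h^s$. Along a local sequence with $h\to0$, we have $\sup_I|A_n'|=o(h)$.
\item[(b)] $\|G_n-G\|_{C^2(I')}\lesssim h+n\Delta^2$.
\item[(c)] $\|y\,\wt{G_n'}(y)\|_2\lesssim1$, and the same bound holds with $\chi$ in place of $\chi_n$. The measure $ye^{-\la y}G(\df y)$ has a density in $L^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K$ be the inverse Fourier transform of $\chi$, and put $K_h=h^{-1}K(\cdot/h)$. The kernel $K$ is a Schwartz function with integral $1$, and all of its moments of positive order vanish. Fix a smooth cut-off that is supported in $(a_1/4,2a_2)$ and equals $1$ near $I'$. It splits each $f\in\{\wt W,\wt G\}$ as $f_1+f_2$, where $f_1$ is bounded in $C^{s+2}(\R)$ or $C^3(\R)$, respectively. The part $f_2$ vanishes near $I'$ and has bounded $L^1$-norm and total variation.

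On $I'$, every derivative of $K_h*f_2$ is $O(h^N)$ for all $N$. Taylor's formula applied to $K_h*f_1$ now proves the first part of (a), and also (b) with $\chi$ in place of $\chi_n$. Along a local sequence the third derivatives of $f_1$, for $f=\wt W$, are equicontinuous. This gives the second part of (a).

Let $K^\circ$ be the inverse transform of $\chi_n-\chi$. Two integrations by parts give $|K^\circ(y)|+|(K^\circ)'(y)|\lesssim n\Delta^2(1+y^2)^{-1}$. For $f=\wt G$, it follows that $K_h^\circ*f_1$ is $O(n\Delta^2)$ in $C^2$. Moreover, $(K^\circ_h*f_2)''=(K^\circ_h)'*\df f_2$ and $|(K^\circ_h)'(y)|\lesssim n\Delta^2y^{-2}$, so this term is $O(n\Delta^2)$ on $I'$. The lower derivatives are bounded in the same way, and (b) follows.

For (c), Lemma \ref{lem:psi}(b) shows that $m'$ and the derivatives of $m(u)\chi_n(hu)$ and $m(u)\chi(hu)$ are bounded in $L^2$. Apply Plancherel's theorem.
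\end{proof}

\subsection{Expansion of the estimator}

Define
\[
Z_n(b)=-\frac1T\sum_{j=1}^n\big(G_n(b+Y_j)-\E\,G_n(b+Y_j)\big).
\]

\begin{lemma}\label{lem:linear}
There are events $\Omega_n$ on which $\wh w_n$ is well defined and $\wh w_n=W'+A_n+Z_n+R_n$, where, for every $p\ge1$,
\[
P(\Omega_n^c)\lesssim T^{-p},\qquad \Big\|\I_{\Omega_n}\sup_I|R_n'|\Big\|_{(p)}\lesssim\frac1T\sqrt{\frac{J(1/h)}h}.
\]
\end{lemma}
\begin{proof}
Put $\zeta(u)=T^{-1}\sum_j(e^{\theta Y_j}-e^{\Delta\psi(\theta)})$. We have
\[
\E|e^{\theta Y_1}-1|^2=e^{\Delta\psi(2\la)}-2\,\mathrm{Re}\,e^{\Delta\psi(\theta)}+1\lesssim\Delta\bpsi(u).
\]
Splitting at $Y_1=1$ and using Lemma \ref{lem:mu}, we obtain $\E|e^{\theta Y_1}-1|^p\lesssim\Delta\bpsi(u)$ and $\E|Y_1e^{\la Y_1}|^p\lesssim\Delta$ for all $p\ge2$. Rosenthal's inequality gives
\begin{equation}\label{zeta}
\|\zeta(u)\|_{(p)}\lesssim\sqrt{\bpsi(u)/T},\qquad \|\zeta'(u)\|_{(p)}\lesssim T^{-1/2}.
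\end{equation}
Hence $\|\sup_{j\le|u|\le j+1}|\zeta(u)|\,\|_{(p)}\lesssim(\bpsi(j)/T)^{1/2}$. Let $\Omega_n$ be the event that $|\zeta|\le|\Psi|/8$ on $\R$. For every $p>2$, Markov's inequality and Lemma \ref{lem:psi}(a) give
\[
P(\Omega_n^c)\lesssim\sum_{j\ge0}(T\bpsi(j))^{-p/2}\lesssim T^{-p/2}.
\]

For $|u|\le1/h$, both $\Delta\psi(\theta)$ and $\Delta\Psi(u)$ tend to $0$ uniformly. On $\Omega_n$, the function $\xi=e^{-\Delta\psi(\theta)}\zeta$ therefore satisfies $|\xi|\le|\Psi|/4$, and
\[
\wh\psi_n-\psi=\Delta^{-1}\mathrm{Log}(1+\Delta\xi)=\xi+O(\Delta|\xi|^2).
\]
It follows that
\[
\frac1{\wh\psi_n-q}=\frac1\Psi-\frac\xi{\Psi^2}+O\Big(\frac{|\zeta|^2}{|\Psi|^3}\Big).
\]
Multiply by $\theta\chi(hu)$ and apply $\cI$. The first two terms become $W'+A_n$ and $Z_n$. By \eqref{zeta} and Minkowski's inequality, the norm of the remainder in the statement is $\lesssim T^{-1}\int_0^{1/h}\rho^2\,\df u$. The Cauchy--Schwarz inequality completes the proof.
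\end{proof}

For $b,b'\in I$ and $r=|b-b'|$, put
\begin{equation}\label{f}
f(y)=G_n(b+y)-G_n(b'+y),\qquad f^\circ=f-f(0),\qquad \omega(r)=r\sqrt{J(1/(r\vee h))}.
\end{equation}
By \eqref{J}, we have $\omega(tr)\le t^{1/2}\omega(r)$ for $t\le1$. From now on we take $y_0=(a_1/2)\wedge1$ in Lemma \ref{lem:mu}.

\begin{lemma}\label{lem:incr}
For every $p\ge2$, we have $\mu_\Delta(|f^\circ|^p)\lesssim\omega(r)^ph^{1-p/2}$. Moreover, for all $b\in I$ and $r>0$,
\[
\Big\|\sup_{b'\in I,\ |b'-b|\le r}|Z_n(b')-Z_n(b)|\,\Big\|_{(p)}\lesssim T^{-1/2}\omega(r).
\]
\end{lemma}
\begin{proof}
The Fourier transform of $\wt f$ is $(e^{\theta b}-e^{\theta b'})\theta^{-1}m(u)\chi_n(hu)$. It is supported in $[-1/h,1/h]$, and its modulus is $\lesssim(r\wedge|u|^{-1})\rho(u)^2$. By \eqref{J} and the Cauchy--Schwarz inequality,
\begin{equation}\label{f-far}
\|\wt f\|_2\lesssim\omega(r),\qquad \|\wt f\|_\infty\lesssim h^{-1/2}\omega(r).
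\end{equation}
By \eqref{G3} and Lemma \ref{lem:smooth}(b),
\begin{equation}\label{f-near}
|f(0)|\lesssim r,\qquad |f^\circ(y)|\lesssim r|y|\quad(|y|\le y_0).
\end{equation}
Lemma \ref{lem:mu} now yields $\mu_\Delta(|f^\circ|^p)\lesssim r^p+\|\wt f\|_2^2\|\wt f\|_\infty^{p-2}+\Delta\|\wt f\|_\infty^p$. Since $r\lesssim\omega(r)$ and $\Delta\le h$, the first claim follows.

Rosenthal's inequality then gives
\[
\|Z_n(b)-Z_n(b')\|_{(p)}\lesssim T^{-1/2}\omega(r)\big(1+(Th)^{1/p-1/2}\big)\lesssim T^{-1/2}\omega(r).
\]
For $p>2$, dyadic chaining bounds the norm of the supremum by a multiple of $T^{-1/2}\sum_{j\ge0}2^{j/p}\omega(2^{-j}r)\lesssim T^{-1/2}\omega(r)$. The case $p=2$ follows from this.
\end{proof}

\section{Perturbed models and an information inequality}\label{app:B}

Fix $P_0$ satisfying LD and B[$s$]. In this section, $\Psi$, $\rho$, $G$ and $\kappa$ refer to $P_0$.

For each $T$, let $\gamma=\gamma_T\in\R$, with $\gamma=0$ if $\sigma=0$. Let $g=g_T$ be a $C^\infty$ function supported in a fixed compact subset of $\{k_0>0\}$, and assume that $|\gamma|+\|g\|_\infty\to0$. We put $g_*=\int g(z)\,\df z$, $\check g(u)=\int e^{-\theta z}g(z)\,\df z$ and
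\[
\e_T=|\gamma|+\|g\|_1,\qquad N_i=\int_\R(1+|u|)^{i-1}\rho(u)^2|\check g(u)|\,\df u.
\]
Fix $\Theta>0$. For $|\vt|\le\Theta$ and large $T$, let $P_\vt$ be the law with exponent
\[
\psi_\vt(\theta)=\psi_0(\theta)+\vt\Big(\gamma\theta+\int(e^{-\theta z}-1)g(z)\,\df z\Big).
\]
Its L\'evy density is $k_\vt=k_0+\vt g$, and $k_\vt/k_0\to1$ uniformly on $\{k_0>0\}$.

\subsection{The perturbed scale function}

\begin{lemma}\label{lem:perturb}
For large $T$, we have $W_\vt(0)=W_0(0)$ and $W_\vt'=W_0'+\sum_{j\ge1}\vt^jw_j$ on $(0,\infty)$, where
\begin{equation}\label{w1}
w_1=-\gamma G'+g_*G-g*G.
\end{equation}
There is a constant $C_0$ such that, for all $0<y_1<y_2$ and $1\le i\le s+1$,
\[
\sup_{(0,y_2]}|w_j|\le C(C_0\e_T)^j,\qquad \|w_j\|_{C^i[y_1,y_2]}\le C(C_0\e_T)^{j-1}(\e_T+N_i).
\]
Here $C$ may depend on $y_1$ and $y_2$, but not on $j$, $\gamma$ or $g$.
\end{lemma}
\begin{proof}
Put $\Lambda=\gamma W_0'-g_*W_0+g*W_0$. If $\gamma\ne0$, then $\sigma>0$, so that $W_0(0)=0$ and $W_0'$ is bounded near $0$. Hence $\wt\Lambda$ has Fourier transform $(\gamma\theta-g_*+\check g)/\Psi$, and $\|\wt\Lambda\|_1\lesssim\e_T$. Also $\sup_{(0,y_2]}|\Lambda|\le C\e_T$. Let $w_j=(-1)^j\,\df W_0*\Lambda^{*j}$. Expanding $\theta/(\psi_\vt-q)$ in a geometric series proves the expansion, \eqref{w1} and the first bound.

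Next, let $w_j^\circ=(-1)^j\,\df W_0*(\gamma W_0'-g_*W_0)^{*j}$. The transform of $w_j-w_j^\circ$ has modulus at most $j(C'\e_T)^{j-1}|\theta\check g|/|\Psi|^2$, for a constant $C'$. By Fourier inversion, this part is $\lesssim j(C'\e_T)^{j-1}N_i$ in $C^i[y_1,y_2]$.

Since $\bpsi(u)\asymp(1+|u|)^2$ when $\sigma>0$, we always have $|(\gamma\theta-g_*)/\Psi|\le C'\e_T/(1+|u|)$. For $j\ge s+3$, Fourier inversion therefore gives $\|w_j^\circ\|_{C^i[y_1,y_2]}\lesssim(C'\e_T)^j$. Each of the finitely many remaining $w_j^\circ$ is a homogeneous polynomial of degree $j$ in $(\gamma,g_*)$. Its coefficients are fixed functions, which belong to $C^{s+1}(0,\infty)$ by \eqref{conv}. The second bound follows.
\end{proof}

\subsection{A van Trees inequality for dividend strategies}

We normalize the perturbation by
\begin{equation}\label{norm}
T\Big(\frac{\gamma^2}{\sigma^2}+\int\frac{g^2}{k_0}\,\df z\Big)=1,
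\end{equation}
where the first term is absent if $\sigma=0$. We put $d_T=|w_1'(b_0)|$.

\begin{lemma}\label{lem:vt}
Suppose that $d_T\to0$, and that $\e_T+N_1\le C_1d_T$ and $N_{s+1}\le\eta'$ for all large $T$. There is a constant $C_2$, depending only on $P_0$, $s$, $C_1$ and $\eta$, such that, if $C_2\Theta\eta'<1$, then
\[
\liminf_{T\to\infty}\,d_T^{-2}\,\cR_T^*\ \ge\ C^*\,\frac{1-C_2\Theta\eta'}{1+\pi^2/\Theta^2}.
\]
\end{lemma}
\begin{proof}
All estimates below are uniform in $|\vt|\le\Theta$ and $D\in\mathcal D_T$. We take $\Theta\eta'$ small and $T$ large.

{\it Step 1: the perturbed barrier.} By Lemma \ref{lem:perturb}, we have $W_\vt\in C^{s+2}(0,\infty)$ and
\[
\|W_\vt-W_0\|_{C^{s+2}[a_1/8,\,2a_2]}=O(\Theta\eta')+o(1).
\]
In particular, $W_\vt'''\ge\kappa/2$ on a fixed neighbourhood $O$ of $b_0$. Also, $W_\vt'-W_0'\to0$ uniformly on every $(0,y_2]$. Since $e^{-\Phi_\vt(q)y}W_\vt(y)$ is non-decreasing, we have $W_\vt'\ge\Phi_\vt(q)W_\vt(y_2)$ on $[y_2,\infty)$. This bound tends to $\Phi_0(q)W_0(y_2)$, which is arbitrarily large when $y_2$ is large.

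It follows that $W_\vt'$ has a unique minimizer $b(\vt)$ on $\R_+$, that $b(\vt)\to b_0$, and that outside $O$ the function $W'_\vt$ exceeds its minimum by a fixed amount. Hence $P_\vt\in\cN_s(P_0,\eta)$.

Moreover, $|b(\vt)-b_0|\lesssim|W_\vt''(b_0)|\lesssim\Theta d_T$. Since $|w_1''|\lesssim\e_T+\eta'$ on $O$, the implicit function theorem gives
\begin{equation}\label{bprime}
b'(\vt)=-\frac{\partial_\vt W_\vt''(b(\vt))}{W_\vt'''(b(\vt))}=-\frac{w_1'(b_0)}\kappa\big(1+O(\Theta\eta')+o(1)\big).
\end{equation}

{\it Step 2: a strategy as a weighted estimator.} Fix a small $r>0$, and let $[b]$ be the point of $[b_0-r,b_0+r]$ nearest to $b$. By Step 1, $W_\vt'(b)\ge W_\vt'([b])$ for all $b\ge0$. Taylor's formula therefore gives
\[
W_\vt'(b)-W_\vt'(b(\vt))\ge\frac{\kappa_r}2\big([b]-b(\vt)\big)^2,\qquad \kappa_r=\min_{|y-b_0|\le r}W_0'''(y)-O(\Theta\eta')-o(1).
\]
Every strategy satisfies $D_t\le x+\sup_{v\le t}(X_{T+v}-X_T)$. By subadditivity and Doob's inequality for $e^{\la X}$, the $L^2$-norm of this bound is $O(1+t)$. We can thus fix $t_0$ so that the expected discounted dividend paid after $t_0$ is at most $r$. Define
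\[
Q=\Pi([0,t_0]\times\R_+),\qquad \bar b=\frac1Q\int_{[0,t_0]\times\R_+}[b]\,\Pi(\df t,\df b),
\]
with $\bar b=b_0$ if $Q=0$. These variables are functionals of the path and do not depend on $\vt$. By \eqref{regret} and Jensen's inequality,
\begin{equation}\label{weighted}
\cR_{P_\vt}(D)\ge\frac{\kappa_r}{2W_\vt'(b(\vt))}\,\E_\vt\big[Q(\bar b-b(\vt))^2\big].
\end{equation}
Since $d_T\to0$, we need only consider strategies with $\sup_\vt\cR_{P_\vt}(D)\le r$. As $V^*(P_\vt)\to V_0:=V^*(P_0)$, such strategies satisfy $\E_\vt Q\ge V_0-3r$.

{\it Step 3: the information inequality.} Let $B$ be the standard Brownian component of $X$ under $P_0$, and put $T'=T+t_0+1$. On the time interval $[0,T']$, the density of $P_\vt$ with respect to $P_0$ is \cite[Theorems 33.1 and 33.2]{sato}
\[
L_\vt=\exp\Big(\frac{\vt\gamma}\sigma B_{T'}-\frac{\vt^2\gamma^2}{2\sigma^2}T'-\vt g_*T'\Big)\prod_{t\le T'}\Big(1+\vt\frac g{k_0}(X_{t-}-X_t)\Big).
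\]
Here $g/k_0=0$ off the support of $g$, so the product has finitely many non-trivial factors. Give $\vt$ the prior density $\varpi(\vt)=\Theta^{-1}\cos^2(\pi\vt/2\Theta)$, whose Fisher information is $\pi^2/\Theta^2$. Let $\overline\E$ denote the joint expectation, and put $S=\partial_\vt\log(\varpi L_\vt)$. Integration by parts in $\vt$, for each fixed path, gives
\[
\overline\E\big[Q(\bar b-b(\vt))S\big]=\overline\E\big[Q\,b'(\vt)\big].
\]
By \eqref{bprime}, $b'$ has constant sign. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{vt}
\overline\E\big[Q(\bar b-b(\vt))^2\big]\ge\frac{(V_0-3r)^2\inf_\vt b'(\vt)^2}{\overline\E[QS^2]}.
\end{equation}

Under $P_\vt$, the score of a time interval of length $t$ is the sum of a Brownian increment and a compensated Poisson integral of $g/k_\vt$. It is centred, and its variance is $t(1+o(1))/T$ by \eqref{norm}. Its fourth cumulant is $t\int g^4k_\vt^{-3}\,\df z=o(t/T)$. Write $S=S_0+S_1$, where $S_1$ is the score of $(T,T']$. Then
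\[
\overline\E[QS_1^2]\le(\overline\E Q^2)^{1/2}(\overline\E S_1^4)^{1/2}\to0.
\]
For given $\vt$, the variable $S_0$ is $\F_T$-measurable. The conditional bound in Lemma \ref{lem:verify} thus gives
\[
\overline\E[QS_0^2]\le\sup_\vt V^*(P_\vt)\,\overline\E S_0^2=V_0(1+\pi^2/\Theta^2)+o(1).
\]
The same upper bound follows for $\overline\E[QS^2]$. Insert it in \eqref{vt}, use \eqref{bprime} and \eqref{weighted}, and let $T\to\infty$ and then $r\to0$. Since $V_0/(2\kappa W_0'(b_0))=C^*$, the lemma is proved.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Lemma \ref{lem:verify}}\label{pf:verify}

Let $\mathcal A$ be the generator of $X$. The process $e^{-qt}W(y+X_t)$, stopped on leaving any interval $(0,b)$ that contains $y$, is a martingale. Hence $(\mathcal A-q)W=0$ on $(0,\infty)$; see \cite{app}.

For $\e>0$, write $W(\cdot+\e)$ as the sum of a function in $C^2(\R)$ and a bounded function that vanishes on $(-\e/2,\infty)$. We have $U_{t-}\ge0$ for $t\le\tau$. Apply It\^o's formula to the first function and the compensation formula to the second. It follows that
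\[
e^{-q(t\wedge\tau)}W(U_{t\wedge\tau}+\e)+\int_{[0,t]\times\R_+}W'(b+\e)\,\Pi(\df v,\df b)
\]
is a non-negative local martingale starting from $W(x+\e)$, and hence a supermartingale. Letting $t\to\infty$ and then $\e\to0$, we obtain from Fatou's lemma that
\[
\E\Big[\int W'(b)\,\Pi(\df t,\df b)\,\Big|\,\F_T\Big]\le W(x).
\]
Both assertions follow on dividing by $W'(b^*)=\min W'$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

By \eqref{h-range}, the bandwidth lies in $[T^{-1/2},1]$ for large $n$, so Appendix \ref{app:A} applies. Put
\[
r_n=\sqrt{J(1/(h\vee\delta_T))/T}.
\]
If $h<\delta_T$, then $r_n=\delta_T$. Hence, in every case, $r\ge r_n$ implies $r\vee h\ge h\vee\delta_T$, and so $T^{-1/2}\omega(r)\le r\,r_n$. Consider
\[
\Xi=\sup_{b\in I,\ |b-b^*|\ge r_n}\frac{|Z_n(b)-Z_n(b^*)|}{r_n^{1/2}|b-b^*|^{3/2}}.
\]
Applying Lemma \ref{lem:incr} on the shells $2^jr_n\le|b-b^*|\le2^{j+1}r_n$, we get $\|\Xi\|_{(p)}\lesssim\sum_j2^{-j/2}\lesssim1$ for every $p$.

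By \eqref{J}, we have $J(1/h)\le Tr_n^2(h\vee\delta_T)/h$. Since $h\ge T^{-1/2}$, Lemma \ref{lem:linear} gives
\begin{equation}\label{R}
\Big\|\I_{\Omega_n}\sup_I|R_n'|\Big\|_{(p)}\lesssim r_n\sqrt{h\vee\delta_T}.
\end{equation}
Suppose that $\Omega_n$ occurs and that $r:=|\wh b_n-b^*|\ge r_n$. The inequality $\wh w_n(\wh b_n)\le\wh w_n(b^*)$ then implies
\[
M^{-1}r^2\le r\sup_I(|A_n'|+|R_n'|)+\Xi\,r_n^{1/2}r^{3/2}.
\]
Consequently $|\wh b_n-b^*|\lesssim(1+\Xi^2)r_n+\sup_I(|A_n'|+|R_n'|)$ on $\Omega_n$. Outside $\Omega_n$ the error is at most $a_2$. Lemmas \ref{lem:smooth}(a) and \ref{lem:linear} now give
\[
\|\wh b_n-b^*\|_{(p)}\lesssim r_n+h^s.
\]
If $s=1$, then $r_n\le\delta_T$ and $h=T^{-1/2}\lesssim\delta_T$. If $s\ge2$, then $r_n\le(J(1/h)/T)^{1/2}\lesssim\delta_{T,s}$ and $h^s\lesssim\delta_{T,s}$. The bound on the regret follows from \eqref{regret-b} and $W''(b^*)=0$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}\label{pf:limit}

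Write $\delta=\delta_T(P_0)$ and $b_n=b^*(P_n)$, so that $b_n\to b_0$. Below, $J$ refers to $P_0$, and $m_0$ and $G_0$ denote the functions $m$ and $G$ under $P_0$. By Lemma \ref{lem:psi}(a), we have $m/m_0\to1$ uniformly on $\R$.

{\it Step 1: localization.} By Taylor's formula, Lemma \ref{lem:smooth}(a) and \eqref{R}, we have, uniformly for bounded $t$,
\[
\frac{\wh w_n(b_n+\delta t)-\wh w_n(b_n)}{\delta^2}=\frac\kappa2t^2+\mathbb Z_n(t)+o_p(1),\qquad \mathbb Z_n(t):=\frac{Z_n(b_n+\delta t)-Z_n(b_n)}{\delta^2}.
\]
Since $\omega(\delta)^2\lesssim T\delta^4$, Lemma \ref{lem:incr} gives $\|\mathbb Z_n(t)-\mathbb Z_n(t')\|_{(4)}\lesssim|t-t'|^{1/2}$ for $|t-t'|\le1$. Thus $\mathbb Z_n$ is tight for locally uniform convergence. By the same lemma, the fourth moments of the $n$ independent summands of $\mathbb Z_n(t)$ add up to $O((Th)^{-1})$, so Lyapunov's condition holds.

It remains to identify the covariance. Fix $t\ne t'$, and let $f$ be as in \eqref{f} with $b=b_n+\delta t$ and $b'=b_n+\delta t'$. Then
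\begin{equation}\label{var}
\mathrm{Var}\big(\mathbb Z_n(t)-\mathbb Z_n(t')\big)=\frac{\Delta^{-1}\mathrm{Var}\,f^\circ(Y_1)}{\delta^2J(1/\delta)}.
\end{equation}

{\it Step 2: the variance in case (a).} Put $F_n=f^\circ/(b-b')$ and $F(y)=G_0'(b_0+y)-G_0'(b_0)$. By dominated convergence, $m(u)\chi_n(hu)\to m_0(u)$ in $L^2$, that is, $\wt{G_n'}\to\wt{G_0'}$ in $L^2$. Since translations are continuous on $L^2$,
\[
\wt f/(b-b')\to e^{-\la y}G_0'(b_0+y)\quad\mbox{in }L^2.
\]
By \eqref{G3} and Lemma \ref{lem:smooth}(b), the sequence $(G_n')$ is relatively compact in $C^1(I')$, and so it converges there to $G_0'$. Hence $F_n\to F$ in $C^1[-y_0,y_0]$, and $F_n(y)/y\to F(y)/y$ uniformly on this interval.

Now apply Lemma \ref{lem:mu}, using the weak convergence on $[-y_0,y_0]$ and the bounded convergence of $k_\Delta$ outside it. The measure $\mu'_\Delta$ contributes $O(\Delta/h)$ by \eqref{f-far}. We obtain
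\[
\mu_\Delta(F_n^2)\to\sigma^2F'(0)^2+\int_0^\infty F(-z)^2k_0(z)\,\df z=\Sigma.
\]

To bound the mean, let $F_n^\circ(y)=F_n(y)-F'(0)(e^{\la y}-1)/\la$. The subtracted term has mean $O(\Delta)$ at $y=Y_1$. Given $\e>0$, there is $y_1\in(0,y_0)$ such that $|F_n^\circ(y)|\le\e|y|$ for $|y|\le y_1$ and large $n$. The Cauchy--Schwarz inequality, applied on $\{|Y_1|\le y_1\}$ and on its complement, gives $|\E F_n^\circ(Y_1)|\le C\e\Delta^{1/2}+O(\Delta)$. Thus $\Delta^{-1}(\E F_n(Y_1))^2\to0$, and \eqref{var} converges to $(t-t')^2\Sigma/J(\infty)$.

{\it Step 3: the variance in case (b).} Here $J(1/\delta)\to\infty$ and $h/\delta=J(1/\delta)^{-1/2}\to0$. By \eqref{f-near}, the function $f^\circ$ differs from $f\I_{\{|y|>y_0\}}$ by $O(\delta)$ in $L^2(\mu_\Delta)$. The squared mean of the latter function is $O(\Delta)$ times its second moment, because $P(|Y_1|>y_0)\lesssim\Delta$. Using also \eqref{f-far} for $\mu'_\Delta$, we find that the numerator of \eqref{var} equals
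\[
\int\wt f(y)^2e^{2\la y}k_\Delta(y)\,\df y+o\big(\delta^2J(1/\delta)\big).
\]
We have $\wt f(y)=\int_{b'}^be^{\la w}\,\wt{G_n'}(y+w)\,\df w$. Lemma \ref{lem:smooth}(c) therefore gives $\int_{|y+b_0|>\e}\wt f^2\,\df y=O(\delta^2)$ for each $\e>0$. By Lemma \ref{lem:mu}, we may replace the last displayed integral by $k_0(b_0)e^{-2\la b_n}\|\wt f\|_2^2$. Plancherel's theorem and the substitution $u=v/\delta$ now show that \eqref{var} equals
\[
\frac{k_0(b_0)}\pi\int_0^\infty\Big|\int_{t'}^te^{(\la\delta+iv)w}\,\df w\Big|^2\,|\chi_n(hv/\delta)|^2\,\varsigma_n(\df v)+o(1),
\]
where the measure $\varsigma_n$ is defined by
\[
\varsigma_n([0,v])=\frac1{J(1/\delta)}\int_0^{v/\delta}|m(u)|^2\,\df u.
\]
By Karamata's theorem, $J$ is regularly varying with index $5-4\alpha=2-2H$. By Lemma \ref{lem:psi}(c), it follows that $\varsigma_n([0,v])\to v^{2-2H}$ for every $v>0$. The integrand converges locally uniformly to $2v^{-2}(1-\cos v(t-t'))$. By \eqref{J}, the range $v>v_0\ge1$ contributes $O(1/v_0)$, uniformly in $n$.

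If $H=1$, the limit measure is the unit mass at $0$. If $H<1$, we use
\[
\int_0^\infty(1-\cos v)\,v^{-1-2H}\,\df v=\frac\pi{2\Gamma(1+2H)\sin\pi H}.
\]
In both cases, \eqref{var} converges to $c_Hk_0(b_0)|t-t'|^{2H}$.

{\it Step 4: conclusion.} We have shown that $\mathbb Z_n$ converges weakly to $(\Sigma/J(\infty))^{1/2}B^1$ in case (a), and to $(c_Hk_0(b_0))^{1/2}B^H$ in case (b). After adding $\kappa t^2/2$, either limit tends to infinity as $|t|\to\infty$, and it has an almost surely unique minimizer by \cite[Lemma 2.6]{kp}. By Theorem \ref{thm:upper}, all moments of $(\wh b_n-b_n)/\delta$ are bounded. The argmax continuous mapping theorem \cite[Theorem 3.2.2]{vw} therefore gives convergence in law, and the moments converge too. In case (a), we also use $T\delta^2\to J(\infty)$.

Finally, the ratio of $W(x)(1/W'(b_n)-1/W'(\wh b_n))$ to $(\wh b_n-b_n)^2$ is bounded, and it tends to $\kappa^2C^*$ in probability. This proves the assertion about the regret. \qed

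\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We choose perturbations to which Lemma \ref{lem:vt} applies.

{\it The case $J(\infty)<\infty$.} Take $(\gamma,g)=T^{-1/2}(\gamma_1,g_1)$, where $(\gamma_1,g_1)$ is fixed and \eqref{norm} holds. By \eqref{w1},
\[
\sqrt T\,d_T=\Big|\gamma_1G''(b_0)+\int g_1(z)\big(G'(b_0-z)-G'(b_0)\big)\df z\Big|.
\]
The space $C_c^\infty(\{k_0>0\})$ is dense in $L^2(\{k_0>0\},\df z/k_0)$. Hence we can choose $(\gamma_1,g_1)$ so that $Td_T^2$ is arbitrarily close to $\Sigma$. For this choice, $\e_T$ and all the $N_i$ are $O(T^{-1/2})$, so Lemma \ref{lem:vt} applies with every $\eta'>0$. Letting $\eta'\to0$ and then $\Theta\to\infty$ proves (a). The first assertion of the theorem follows in this case, since $T\delta_{T,s}^2\to J(\infty)$.

{\it The case $J(\infty)=\infty$.} Fix $\ell\ge1$ and put $h=\ell h_{T,s}$. For large $T$, the implied constants below do not depend on $\ell$. Let $F_h$ be the real function with Fourier transform $m(u)\chi(hu)$. Let $\phi$ be a smooth cut-off that equals $1$ near $0$ and is such that $\phi(b_0-\cdot)$ has compact support in $\{k_0>0\}$. We take $\gamma=0$ and
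\[
g(b_0-y)=\beta_T\,e^{-\la y}\phi(y)F_h(y),
\]
where $\beta_T>0$ is determined by \eqref{norm}. For $j=1,2$, put
\[
J_j=\frac1{2\pi}\int|m(u)|^2\chi(hu)^j\,\df u.
\]
Then $J_1=\int F_h(y)e^{-\la y}G(\df y)$ and $J_2=\|F_h\|_2^2$. By Lemma \ref{lem:psi} and \eqref{J}, we have $J_1\asymp J_2\asymp J(1/h)\to\infty$.

Lemma \ref{lem:smooth}(c) gives $\|yF_h(y)\|_2\lesssim1$. Thus the probability density $F_h^2/J_2$ concentrates at $0$, and $\beta_T^2\sim k_0(b_0)/(TJ_2)$. In particular,
\[
\e_T\lesssim T^{-1/2},\qquad \|g\|_\infty\lesssim\beta_T(J_2/h)^{1/2}\lesssim(Th)^{-1/2}\to0.
\]
Since $|1-\phi(y)|\lesssim y^2$, the same lemma and the Cauchy--Schwarz inequality give
\[
(g*G)'(b_0)=\beta_T\int\phi(y)F_h(y)e^{-\la y}\,G(\df y)=\beta_T(J_1+O(1)).
\]
The term $g_*G'(b_0)$ coming from \eqref{w1} is $O(T^{-1/2})$. Therefore
\begin{equation}\label{dT}
d_T^2\sim\frac{k_0(b_0)J_1^2}{TJ_2}\asymp\frac{J(1/h)}T.
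\end{equation}

Next we bound $N_i$. Since $\|F_h^{(j)}\|_2\le h^{-j}\|F_h\|_2$, Leibniz's rule and Plancherel's theorem give $\|(1+h|u|)^i\check g\|_2\lesssim\beta_TJ_2^{1/2}$. Using $1+|u|\le(1+h|u|)/h$, the Cauchy--Schwarz inequality and \eqref{J}, we obtain
\[
N_i\lesssim h^{1-i}\Big(\int\frac{\rho(u)^4}{(1+h|u|)^2}\,\df u\Big)^{1/2}\beta_TJ_2^{1/2}\lesssim h^{1-i}\sqrt{\frac{J(1/h)}T},\qquad 1\le i\le s+1.
\]
By \eqref{J} and the definition of $h_{T,s}$,
\[
\ell^{-1}\delta_{T,s}^2\le J(1/h)/T\le\delta_{T,s}^2.
\]
Hence $d_T\to0$, $\e_T+N_1\lesssim d_T$ and $N_{s+1}\lesssim\ell^{-s}$. Apply Lemma \ref{lem:vt} with $\Theta=1$ and a large fixed $\ell$. It gives $\cR_T^*\gtrsim d_T^2\gtrsim\ell^{-1}\delta_{T,s}^2$, which proves the first assertion.

In case (b), the function $J$ is slowly varying, and Lemma \ref{lem:psi}(c) gives $J_1\sim J_2\sim J(1/\delta_T)/\pi$ for every $\ell$. By \eqref{dT}, we have $d_T^2\sim k_0(b_0)\delta_T^2/\pi$. Letting $\ell\to\infty$ and then $\Theta\to\infty$ in Lemma \ref{lem:vt} completes the proof. \qed

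\end{document}
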